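\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[titletoc,title]{appendix}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eNE}{\eps\text{-}\mathcal{NE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning Sparse Polymatrix Games with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

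\begin{document}
\maketitle

\begin{abstract}
We ask how many observed strategy profiles are needed to learn, to accuracy $\eps$, the pure-strategy Nash equilibria of a polymatrix game with $p$ players, at most $m$ strategies per player, and degree $d$. Ghoshal and Honorio gave an upper bound of $O(m^4d^4\log(pd)/C^2)$, where $C$ measures the curvature of a logistic loss, and a lower bound of $\Omega(d\log(pm))$. We show that in their setting $O(d^2\log p/(C^2\eps^2))$ samples suffice in polynomial time, and that more model mismatch can be tolerated. When play follows the logit rule and payoffs are bounded, a new estimator needs only $O(m^2d^2\log(pm)/\eps^2)$ samples, with no curvature hypothesis. The same estimator learns any pairwise Markov random field of bounded width to entrywise accuracy $\eta$ from $O(m^2\log(pm)/\eta^2)$ samples, improving on $O(m^4\log(pm)/\eta^4)$. Finally, we show that every method needs $\Omega(m^2d^2\log(1+p/d^2)/\eps^2)$ samples to find even one $\eps$-Nash equilibrium, and that our condition on the mismatch is necessary up to a constant.
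\end{abstract}

\section{Introduction and Related Work}

\paragraph{Motivation.}
Votes in a legislature, or adoption decisions in a social network, record what many agents did and not what they wanted. If such records are noisy equilibria of a game, one would like to fit payoffs that have the same equilibria as the unknown game. Sparse polymatrix games are a natural model class for this task. Each payoff is a sum of a few pairwise terms, so the game has a short description even when it has exponentially many equilibria. \emph{The subject of this paper is the number of observations that a polynomial time method needs to learn such a game.}

\paragraph{Related Work.}
\citet{HO15} introduced likelihood methods for learning graphical games from joint actions. \citet{H16} studied exact maximum likelihood under one noise model, leaving computation aside, and \citet{GJ16} studied max-margin learning on trees. For binary linear influence games, \citet{GH16,GH17} analyzed $\ell_1$-regularized logistic regression. Their bound is $O(d^4\log p)$, and $O(d^2\log p)$ when the scatter matrix has bounded eigenvalues. Recent work on inverse game theory treats other questions, such as estimating the set of payoffs compatible with an observed mixed equilibrium \citep{BPBC26} or the rewards of entropy-regularized zero-sum games \citep{L26}.

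The closest work, and to our knowledge the best for polymatrix games, is \citet{GH18}. They analyze group-regularized logistic regression under a general data distribution, described by a minimum Hessian eigenvalue $C_{\min}$ and a mismatch $\nu$. Their guarantee starts at $n\asymp m^4d^4\log(pd)/C_{\min}^2$ samples and rests on $\nu=O(C_{\min}/(m^2d^2))$. They also prove a lower bound of $\Omega(d\log(pm))$.

When every player follows the logit rule, the data form a pairwise Markov random field. \citet{JRVS11} learn such fields under incoherence conditions, and \citet{KM17} assume only bounded width. For bounded width and entrywise accuracy $\eta$, the best bound we know is the $O(m^4\log(pm)/\eta^4)$ of \citet{WSD19}, who note a lower bound of $\Omega(m^2)$. The general bound of \citet{VML20} also scales as $\eta^{-4}$. For Ising models, \citet{VMLC16} obtain $\eta^{-2}$ at the price of polynomial factors in $d$. Equilibrium recovery calls for $\eta\asymp\eps/d$, so the bound of \citet{WSD19} leads to $O(m^4d^4\log(pm)/\eps^4)$ samples.

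\paragraph{Our Contributions.}
First, for general distributions and constant accuracy, we lower the sample threshold of \citet{GH18} by a factor of order at least $m^4d^2$, and raise the admissible mismatch by a factor of order $m^2d$ (Theorem~\ref{thm:general}). Second, for logit data we give an estimator that uses $O(m^2d^2\log(pm)/\eps^2)$ samples at bounded width, with no eigenvalue in the bound (Theorem~\ref{thm:logit}). It also replaces $m^4/\eta^4$ by the optimal $m^2/\eta^2$ for Markov random fields of arbitrary degree. Third, we prove lower bounds inside the classes that these theorems cover (Theorem~\ref{thm:lower}). For $p\ge\max\{d^3,m\}$ they match Theorem~\ref{thm:logit} in $m,d,p$ and $\eps$, and Theorem~\ref{thm:general} in $d,p,\eps$ and $\nu$.

Several of our tools are borrowed. Theorem~\ref{thm:general} concerns a small variant of the estimator of \citet{GH18}. Its proof combines the self-concordance idea of \citet{B10} with the cone argument of \citet{NRWY12} and a compatibility condition in the sense of \citet{VB09}. In Theorem~\ref{thm:logit}, regression on pairs of strategies comes from \citet{KM17} and \citet{WSD19}, and inverse exponential weights are familiar from interaction screening \citep{VMLC16}. The gain comes from weighting at both ends of an edge, which makes the bias a product of two errors. This is the principle of doubly robust estimation \citep{TRR10}, used with sample splitting as in \citet{C18}. Theorem~\ref{thm:lower} adapts the second moment method for linear functionals of sparse vectors \citep{CCT17}.

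\section{Notation and Problem Formulation}

Throughout, $K$ is a positive absolute constant whose value may change between occurrences. For a matrix, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute entry.

\paragraph{Polymatrix games.}
There are $p\ge2$ players. Player $i$ picks a strategy from $\A_i=[m_i]$, where $2\le m_i\le m$. Its payoff for playing $a$ against $x_{-i}$ is
\[
u^i(a,x_{-i})=u^{i,i}(a)+\sum_{j\ne i}u^{i,j}(a,x_j).
\]
Its neighbors are $\Nb_i=\{j\ne i:u^{i,j}\ne0\}$. The game has degree at most $d$, where $1\le d\le p-1$, if $|\Nb_i|\le d$ for all $i$.

Adding a function of $x_{-i}$ to $u^i$ changes no incentive. Hence, without creating edges, we can put every game in \emph{centered form}, in which $u^{i,i}$ and all rows and columns of each $u^{i,j}$ sum to zero. Following \citet{KM17}, the game has \emph{width} at most $W$ if its centered form satisfies
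\[
|u^{i,i}(a)|+\sum_{j\ne i}\max_b|u^{i,j}(a,b)|\le W\qquad\text{for all }i,a.
\]
If each $u^i$ ranges over an interval of length $B$, then the first term is at most $B$ and the sum is at most $2B$. In particular, games with payoffs in $[0,1]$ have width at most $3$.

\paragraph{Nash equilibria of polymatrix games.}
Define the signed regret of a profile by
\[
\reg_\G(x)=\max_i\max_{a\ne x_i}\bigl(u^i(a,x_{-i})-u^i(x)\bigr).
\]
Then $\NE(\G)=\{x:\reg_\G(x)\le0\}$ and $\eNE(\G)=\{x:\reg_\G(x)\le\eps\}$. We call $\G$ \emph{$\eps$-separated} if $|\reg_\G(x)|>\eps$ for every $x$. We compare games by the maximum pairwise difference of \citet{COP13}:
\[
\dist(\G,\Gh)=\max_{i,a,x}\Bigl|\bigl(u^i(a,x_{-i})-u^i(x)\bigr)-\bigl(\widehat u^i(a,x_{-i})-\widehat u^i(x)\bigr)\Bigr|.
\]
If $\dist(\G,\Gh)\le\eps$, then the two regrets differ by at most $\eps$ everywhere, and so
\begin{equation}\label{eq:recovery}
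\begin{gathered}
\NE(\Gh)\subseteq\eNE(\G),\qquad \NE(\G)\subseteq\eNE(\Gh),\\
\NE(\Gh)=\NE(\G)\quad\text{if $\G$ is $\eps$-separated.}
\end{gathered}
\end{equation}
\citet{GH18} also derive their conclusions from a bound on $\dist$. The two inclusions are what the proof of their Theorem~1(i) gives. Their separation condition concerns only profiles adjacent to an equilibrium. We impose it on all profiles, since a distant profile with tiny regret could otherwise become an equilibrium of $\Gh$.

\paragraph{Observation model.}
The data set $\D$ consists of $n$ independent profiles with law $\Pf$. \citet{GH18} impose the \emph{signal condition} that each equilibrium is strictly more likely than each non-equilibrium. Our upper bounds do not use this condition, and all instances in our lower bounds satisfy it. Write
\[
\sigma^i(a\mid x)=\frac{\exp u^i(a,x_{-i})}{\sum_{a'}\exp u^i(a',x_{-i})}.
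\]
In the \emph{general model}, $\Pf$ is arbitrary and enters only through three numbers defined in Section~\ref{sec:suff}. In the \emph{logit model}, $\Pf$ is positive and $\Pf(x_i=a\mid x_{-i})=\sigma^i(a\mid x)$ for all $i,a,x$. Such a $\Pf$ is the stationary law of logit play in a potential game \citep{B93}, and every positive pairwise Markov random field arises in this way.

\section{Method}

\paragraph{Codings.}
For player $i$ we use $p$ blocks of parameters, indexed by $j=0$ and by the players $j\ne i$. A \emph{coding} gives each block a Euclidean space of dimension between $1$ and $m^2$, and known feature vectors $f^{i,0}(a)$ or $f^{i,j}(a,x_j)$ of norm at most $1$ in that space. Let $f^i(a,x)$ be their concatenation. We require a parameter $\theta^i$, supported on $S_i=\{0\}\cup\Nb_i$, such that $\langle\theta^i,f^i(a,x)\rangle$ equals $u^i(a,x_{-i})$ up to a function of $x_{-i}$. We write $\|\theta\|_{1,2}=\sum_j\|\theta_j\|_2$ and $\|\theta\|_{\infty,2}=\max_j\|\theta_j\|_2$.

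\citet{GH18} use the indicator vectors $e_a$ and $e_a\otimes e_b$. These are redundant: adding a constant to a block changes no choice probability, so the Hessian below is singular. Their theorem must therefore be read after projecting each block onto a subspace, for example by dropping a reference strategy. Our result holds for every such choice. For concrete calculations we use the \emph{centered coding}
\[
f^{i,0}(a)=m^{-1/2}\,\Pi e_a,\qquad f^{i,j}(a,b)=\Pi e_a\otimes\Pi e_b,
\]
where $\Pi$ subtracts the mean of a vector and each block space is the span of its features.

\paragraph{Estimator for the general model.}
Given $d$, an accuracy $\eps$, and a curvature bound $C$ as in \eqref{eq:curv} below, let
\[
L^i(\theta)=\frac1n\sum_{x\in\D}\Bigl(\log\sum_a e^{\langle\theta,f^i(a,x)\rangle}-\langle\theta,f^i(x_i,x)\rangle\Bigr),
\qquad \lambda=\frac{C\eps}{20(d+1)}.
\]
Let $\widetilde\theta^i$ solve the following problem to within $\lambda\eps/120$ of its optimal value:
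\begin{equation}\label{eq:opt}
\min\Bigl\{L^i(\theta)+\lambda\sum_{j\ne0}\|\theta_j\|_2\ :\ \|\theta\|_2^2\le m/\lambda\Bigr\}.
\end{equation}
Obtain $\widehat\theta^i$ by keeping block $0$ and the $d$ other blocks of largest norm. The learned payoffs are $\widehat u^i(a,x_{-i})=\langle\widehat\theta^i,f^i(a,x)\rangle$.

\paragraph{Estimator for the logit model.}
Here the true game is taken in centered form, and the inputs are $d$ and a width bound $W\ge1$. Take $n$ even and split $\D$ into halves $\D_1,\D_2$. The payoff difference $h^i_a(x_{-i})=u^i(a,x_{-i})-u^i(1,x_{-i})$ belongs to
\[
\mathcal F_i=\Bigl\{c+\sum_{j\ne i}g_j(x_j)\ :\ |c|+\sum_{j\ne i}\|g_j\|_\infty\le2W\Bigr\}.
\]
\begin{enumerate}
\item \emph{Pilot fit.} Put $\widehat h^i_1=0$. For $a\ne1$, take the profiles in $\D_1$ with $x_i\in\{1,a\}$. Label them $y=1$ if $x_i=a$ and $y=-1$ otherwise. Let $\widehat h^i_a$ minimize the average of $\log(1+e^{-yh(x_{-i})})$ over $h\in\mathcal F_i$, to within $1/n$.

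\item \emph{Reweighted counts.} For $i\ne j$, let $z$ denote the strategies of the other $p-2$ players. Let $\widehat h^{i\setminus j}_a(z)$ be the uniform average of $\widehat h^i_a$ over $x_j\in\A_j$. Form
\[
M^{i,j}(a,b)=\frac2n\sum_{x\in\D_2}\Ind{x_i=a,\,x_j=b}\exp\Bigl(-\widehat h^{i\setminus j}_a(z)-\widehat h^{j\setminus i}_b(z)\Bigr).
\]
Set $\widetilde u^{i,j}=\Pi(\log M^{i,j})\Pi$, with the logarithm taken entrywise.

\item \emph{Assembly.} For each $i$, set $\widehat u^{i,j}=\widetilde u^{i,j}$ for the $d$ players $j$ with the largest $\|\widetilde u^{i,j}\|_\infty$, and $\widehat u^{i,j}=0$ for the rest. Finally, set
\[
\widehat u^{i,i}(a)=\log\Bigl(\frac1n\sum_{x\in\D}\Ind{x_i=a}\exp\Bigl(-\sum_{j\ne i}\widehat u^{i,j}(a,x_j)\Bigr)\Bigr).
\]
\end{enumerate}
If a regression has no data or a count is zero, the output is arbitrary.

\section{Sufficient Conditions}\label{sec:suff}

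We treat the general model first. Let $\widehat H^i=\nabla^2L^i(\theta^i)$ and $H^i=\E\widehat H^i$, so that
\[
\Delta^TH^i\Delta=\E_{x\sim\Pf}\Var_{a\sim\sigma^i(\cdot\mid x)}\langle\Delta,f^i(a,x)\rangle .
\]
The \emph{mismatch} is $\nu=\max_i\|\E\nabla L^i(\theta^i)\|_{\infty,2}$, as in \citet{GH18}. Projecting the features cannot increase it. We say that the \emph{curvature} is at least $C>0$ if, for all $i$,
\begin{equation}\label{eq:curv}
\Delta^TH^i\Delta\ge\frac{C}{d+1}\|\Delta_{S_i}\|_{1,2}^2
\quad\text{whenever}\quad
4\|\Delta_{S_i^c}\|_{1,2}\le\|\Delta_0\|_2+6\|\Delta_{\Nb_i}\|_{1,2}.
\end{equation}
By Cauchy--Schwarz, \eqref{eq:curv} holds with $C=C_{\min}=\min_i\lambda_{\min}(H^i)$. Lastly, let $V$ be the largest eigenvalue of the second moment matrix of any one block of $f^i(x_i,x)$ or of $f^i(a,x)$, over all $i$, where $x\sim\Pf$ and $a\sim\sigma^i(\cdot\mid x)$. Testing \eqref{eq:curv} on block $0$ shows that
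\begin{equation}\label{eq:V}
C/(d+1)\le V\le1 .
\end{equation}

Three lemmas lead to the first theorem. All lemmas are proved in Appendix~\ref{app:proofs}. The first controls every block of the gradient and of the Hessian, with no dependence on the size of a block.

\begin{lemma}[Gradient and Hessian bounds]\label{lem:conc}
Let $t=\log(2p^3/\delta)$ and $r=5\sqrt{(1+Vt)/n}+6t/n$. With probability at least $1-\delta$, for all $i$ and $\Delta$,
\[
\|\nabla L^i(\theta^i)\|_{\infty,2}\le\nu+r,\qquad |\Delta^T(\widehat H^i-H^i)\Delta|\le r\|\Delta\|_{1,2}^2 .
\]
\end{lemma}

Next we compare Hessians at nearby parameters multiplicatively. The comparison is useful on a ball of constant radius, whereas the additive comparison of \citet{GH18} needs radius $O(C_{\min}/(m^2d))$.

\begin{lemma}[Growth of the loss]\label{lem:growth}
For all $i$ and $\Delta$,
\[
L^i(\theta^i+\Delta)-L^i(\theta^i)-\langle\nabla L^i(\theta^i),\Delta\rangle\ge\tfrac12e^{-2\|\Delta\|_{1,2}}\Delta^T\widehat H^i\Delta .
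\]
\end{lemma}

Together these locate every approximate solution of \eqref{eq:opt}.

\begin{lemma}[Error of the regularized estimator]\label{lem:error}
Suppose that $\eps\le1$, that \eqref{eq:curv} and the conclusions of Lemma~\ref{lem:conc} hold, and that $\nu+r\le\lambda/6$. Then $\|\widetilde\theta^i-\theta^i\|_{1,2}<\eps/4$ for all $i$.
\end{lemma}

\begin{theorem}\label{thm:general}
Let $\G$ have degree at most $d$, and let $\Pf$ be any distribution with curvature at least $C$. Let $\eps\in(0,1]$ and $\delta\in(0,1)$, and suppose that
\[
\nu\le\frac{C\eps}{240(d+1)},\qquad n\ge\frac{Kd^2\bigl(1+V\log(p/\delta)\bigr)}{C^2\eps^2}.
\]
Then the estimator for the general model runs in time polynomial in $p,m,n$ and returns a game $\Gh$ of degree at most $d$. With probability at least $1-\delta$ we have $\dist(\G,\Gh)\le\eps$, and hence \eqref{eq:recovery}.
\end{theorem}

\begin{proof}
For $K$ large enough, $n\ge100(1+Vt)(12/\lambda)^2$. The first term of $r$ is then at most $\lambda/24$. So is the second, because $V\ge\lambda$ by \eqref{eq:V}. Since $\nu\le\lambda/12$, Lemma~\ref{lem:error} applies with probability at least $1-\delta$.

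Keeping the $d$ largest pairwise blocks discards no more $\ell_{1,2}$ mass than keeping those in $\Nb_i$. Thus
\[
\|\widehat\theta^i-\widetilde\theta^i\|_{1,2}\le\|\widetilde\theta^i_{S_i^c}\|_{1,2}\le\|\widetilde\theta^i-\theta^i\|_{1,2},
\]
and $\|\widehat\theta^i-\theta^i\|_{1,2}\le\eps/2$. Every feature block has norm at most $1$, so $|\langle\widehat\theta^i-\theta^i,f^i(a,x)\rangle|\le\eps/2$ for all $a$ and $x$. This gives $\dist(\G,\Gh)\le\eps$.

The objective in \eqref{eq:opt} is convex and $3\sqrt p$-Lipschitz, and its domain is a Euclidean ball. As $1/\eps\le1/\lambda\le\sqrt n$, the projected subgradient method reaches the required accuracy in polynomial time.
\end{proof}

\begin{remark}
Since $V\le1$, it suffices to have $O(d^2\log(p/\delta)/(C_{\min}^2\eps^2))$ samples. Theorem~1 of \citet{GH18} rests on $\nu<C_{\min}/(36m^2(d+1)^2)$ and on $n$ of order at least $m^4d^4\log(pd/\delta)/C_{\min}^2$, whatever accuracy is wanted. In that range it asserts an error of order $d(\nu+\sqrt{\log(p/\delta)/n})/C_{\min}$. Our error is of no larger order, and it has $1+V\log(p/\delta)$ in place of $\log(p/\delta)$. When all pairs of strategies are about equally likely, $V=O(m^{-2})$ in the centered coding.
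\end{remark}

\begin{remark}
We take $C_{\min}$ from the full Hessian, as in Lemma~1 of \citet{GH18}. Their Lemma~5 uses the same symbol for the Hessian restricted to $S_i$. Proposition~\ref{prop:support} shows that under this second reading no estimator has their guarantee. Some control outside the support, such as \eqref{eq:curv}, is therefore needed.
\end{remark}

We now turn to the logit model. Put $\gamma=m\sqrt{\log(pm/\delta)/n}$. The pilot fit uses neither sparsity nor an eigenvalue bound, and we bound its root mean square error only by a multiple of $\sqrt\gamma$.

\begin{lemma}[Error of the pilot fit]\label{lem:pilot}
There is an absolute constant $K_0$ with the following property. In the logit model, if $\gamma\le e^{-K_0W}$, then with probability at least $1-\delta/3$,
\[
\E_{x\sim\Pf}\bigl(\widehat h^i_a(x_{-i})-h^i_a(x_{-i})\bigr)^2\le e^{K_0W}\gamma\qquad\text{for all }i,a.
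\]
\end{lemma}

The next lemma is the reason this is enough. To first order, an error in the pilot of player $i$ rescales the rows of $M^{i,j}$, and an error in the pilot of player $j$ rescales its columns. Centering the logarithm removes both effects and leaves only the covariance of the two errors.

\begin{lemma}[Bias of the reweighted counts]\label{lem:bias}
In the logit model, fix functions $\widehat h^i_a\in\mathcal F_i$ with $\E_{\Pf}(\widehat h^i_a-h^i_a)^2\le\zeta$ for all $i,a$. Then for each $i\ne j$ there are numbers $c_a$ and $c'_b$ such that
\[
\bigl|\log\E_{\D_2}M^{i,j}(a,b)-u^{i,j}(a,b)-c_a-c'_b\bigr|\le e^{28W}\zeta\qquad\text{for all }a,b.
\]
\end{lemma}

\begin{theorem}\label{thm:logit}
Let $\Pf$ follow the logit model for a centered game $\G$ of width at most $W$, where $W\ge1$. Let $\eta\in(0,1]$ and $\delta\in(0,1)$, and suppose that
\[
n\ge e^{KW}\,\frac{m^2\log(pm/\delta)}{\eta^2}.
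\]
The estimator for the logit model runs in time polynomial in $p,m,n$, and with probability at least $1-\delta$ both of the following hold.
\begin{enumerate}
\item[(i)] Whatever the degree of $\G$, we have $\|\widetilde u^{i,j}-u^{i,j}\|_\infty\le\eta$ for all $i\ne j$.
\item[(ii)] If $\G$ has degree at most $d$, then $\dist(\G,\Gh)\le14d\eta$.
\end{enumerate}
In particular, for $\eps\le1$, the guarantee \eqref{eq:recovery} holds with $e^{O(W)}m^2d^2\log(pm/\delta)/\eps^2$ samples.
\end{theorem}

\begin{proof}
The width bound gives
\begin{equation}\label{eq:cond}
e^{-2W}/m_i\le\Pf(x_i=a\mid x_{-i})\le e^{2W}/m_i .
\end{equation}
By averaging, the same bounds hold after conditioning on any subset of the other players. We also use the multiplicative Chernoff bound: if $\bar Y$ is the average of $N$ independent copies of $Y\in[0,B]$, and $0<\kappa\le1$, then
\begin{equation}\label{eq:chernoff}
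\Pr\{|\log\bar Y-\log\E Y|>\kappa\}\le2\exp\bigl(-N\kappa^2\,\E Y/(12B)\bigr).
\end{equation}

Our hypothesis says that $\gamma\le e^{-KW/2}\eta$. Condition on a $\D_1$ for which the conclusion of Lemma~\ref{lem:pilot} holds. For large $K$, the bound in Lemma~\ref{lem:bias} is then at most $\eta/8$. Each summand of $M^{i,j}(a,b)$ lies in $[0,e^{4W}]$. By \eqref{eq:cond}, its mean is at least $e^{-4W}\Pf(x_i=a,x_j=b)\ge e^{-8W}/m^2$. Apply \eqref{eq:chernoff} with $\kappa=\eta/8$ to each of the at most $p^2m^2$ counts. Except with probability $\delta/3$, all of them satisfy
\[
|\log M^{i,j}(a,b)-u^{i,j}(a,b)-c_a-c'_b|\le\eta/4 .
\]
The map $X\mapsto\Pi X\Pi$ fixes $u^{i,j}$, annihilates $c_a+c'_b$, and multiplies $\|\cdot\|_\infty$ by at most $4$. This proves (i).

For (ii), suppose that a neighbor $j$ of $i$ is discarded in Step 3. Then some non-neighbor is kept, so $\|\widetilde u^{i,j}\|_\infty\le\eta$ and $\|u^{i,j}\|_\infty\le2\eta$. There are $d$ kept matrices and at most $d$ discarded neighbors, so
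\begin{equation}\label{eq:pairs}
\sum_{j\ne i}\|\widehat u^{i,j}-u^{i,j}\|_\infty\le3d\eta .
\end{equation}
Now let $Y_{i,a}=\Ind{x_i=a}\exp(-\sum_{j\ne i}u^{i,j}(a,x_j))$, which involves only the true matrices. It lies in $[0,e^W]$ and has mean at least $e^{-3W}/m$. Conditioning on $x_{-i}$ gives
\[
\log\E Y_{i,a}=u^{i,i}(a)+k_i,\qquad k_i=\log\E\Bigl[\Bigl(\sum_{a'}e^{u^i(a',x_{-i})}\Bigr)^{-1}\Bigr].
\]
By \eqref{eq:chernoff}, except with probability $\delta/3$, the averages over $\D$ satisfy $|\log\bar Y_{i,a}-\log\E Y_{i,a}|\le\eta$ for all $i,a$. By \eqref{eq:pairs}, applied to each summand, $|\widehat u^{i,i}(a)-\log\bar Y_{i,a}|\le3d\eta$. Using \eqref{eq:pairs} once more, $|\widehat u^i-u^i-k_i|\le7d\eta$ at every profile. This proves (ii).

Step 1 solves at most $pm$ convex problems, each over a polytope described by $O(pm)$ variables and inequalities. The other steps compute averages, so the running time is polynomial. The last claim follows by taking $\eta=\eps/(14d)$.
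\end{proof}

\begin{remark}
Part (i) has the hypotheses and the conclusion of Theorem~2 of \citet{WSD19}, which uses $O(W^2e^{14W}m^4\log(pm/\delta)/\eta^4)$ samples. Thresholding $\|\widetilde u^{i,j}\|_\infty$ at $\eta$ recovers the graph whenever every edge has $\|u^{i,j}\|_\infty>2\eta$. Our improvement is in $m$ and $\eta$. The constant in our exponent of $W$ is larger than theirs.
\end{remark}

\section{Necessary Conditions}

We prove lower bounds for an easier task. A \emph{decoder} maps $\D$ to a single profile, possibly at random, and \emph{fails} if that profile is not in $\eNE(\G)$. The games below are $\eps$-separated and have an equilibrium. A learner that achieves \eqref{eq:recovery} on them therefore yields a successful decoder, which outputs any equilibrium of $\Gh$.

Let every player have $m\ge2$ strategies, let $0<\eps\le1/8$, and put $\beta=2\eps/d$. Define, on $[m]$,
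\begin{align*}
\pi(a)&=\frac{1+\Ind{a\le2}}{m+2},&\phi(a)&=\Ind{a=1}-\Ind{a=2},\\
\mu(b)&=\frac{1+\Ind{b=1}}{m+1},&\psi(b)&=\Ind{b=1}-\mu(1).
\end{align*}
Then $\E_\pi\phi=\E_\mu\psi=0$ and $w:=\E_\mu\psi^2\le2/m$. Let $\Pf_0=\pi\otimes\mu^{\otimes(p-1)}$. For a sign $s$ and a set $T\subseteq\{2,\dots,p\}$ of size $d$, define the distribution
\[
\Pf_{s,T}(x)=\Pf_0(x)\Lambda_{s,T}(x),\qquad\Lambda_{s,T}(x)=\prod_{j\in T}\bigl(1+s\beta\phi(x_1)\psi(x_j)\bigr).
\]
The game $\G_{s,T}$ has individual payoff $\log\pi$ for player $1$ and $\log\mu$ for the others. Its only pairwise payoffs are
\[
u^{1,j}(a,b)=u^{j,1}(b,a)=\log\bigl(1+s\beta\phi(a)\psi(b)\bigr),\qquad j\in T.
\]
It has degree $d$, and $\Pf_{s,T}$ follows the logit model for it. Each edge is weak, but together the edges decide what player $1$ does in equilibrium. Let $x^+=(1,1,\dots,1)$ and $x^-=(2,1,\dots,1)$.

\begin{lemma}[Properties of the ensemble]\label{lem:ensemble}
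The game $\G_{s,T}$ is $\eps$-separated, has width at most $6$, and has $x^s$ as its only $\eps$-Nash equilibrium. In the centered coding, every $\Pf$ with $\Pf_0/2\le\Pf\le2\Pf_0$ has curvature at least $(60m)^{-2}$ and $V\le30/m^2$. For $\Pf=\Pf_0$, the mismatch is at most $36\eps/(dm^2)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $1\le d\le p-1$ and $0<\eps\le1/8$. Consider the pairs $(\G,\Pf)$ in which $\G$ is $\eps$-separated with a unique equilibrium, degree at most $d$ and width at most $6$, and $\Pf$ satisfies the signal condition and has, in the centered coding, curvature at least $(60m)^{-2}$ and $V\le30/m^2$.
\begin{enumerate}
\item[(i)] Every decoder fails with probability at least $2/5$ on some such pair that follows the logit model, and so has $\nu=0$, provided that
\[
n\le\frac{m^2d^2}{64\eps^2}\log\Bigl(1+\frac{p-1}{32d^2}\Bigr).
\]
\item[(ii)] For every $n$, every decoder fails with probability at least $2/5$ on some such pair with $\nu\le40\eps/(dm^2)$.
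\end{enumerate}
\end{theorem}

\begin{proof}
Since $d\beta\le1/4$, we have $3/4\le\Lambda_{s,T}\le e^{1/4}$, so Lemma~\ref{lem:ensemble} applies to $\Pf_{s,T}$. In the logit model every mode of the distribution is an equilibrium. Hence $x^s$ is the unique mode of $\Pf_{s,T}$, which is the signal condition.

Let $Q_s$ be the average of $\Pf_{s,T}^{\otimes n}$ over a uniformly random $T$. If $|T\cap T'|=k$, then $k\beta^2w\le1$, and conditioning on $x_1$ gives
\[
\E_{\Pf_0}[\Lambda_{s,T}\Lambda_{s,T'}]=1+\frac4{m+2}\bigl((1+\beta^2w)^k-1\bigr)\le1+\frac{8k\beta^2w}{m}\le e^{16k\beta^2/m^2}.
\]
Put $\tau=16n\beta^2/m^2$, so that $e^\tau-1\le(p-1)/(32d^2)$ by hypothesis. For independent uniform $T$ and $T'$, the overlap $k$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $d$ and $d/(p-1)$ \citep[Theorem~4]{H63}. Therefore
\[
1+\chi^2(Q_s\,\|\,\Pf_0^{\otimes n})=\E_{T,T'}\bigl(\E_{\Pf_0}[\Lambda_{s,T}\Lambda_{s,T'}]\bigr)^n\le\E e^{\tau k}\le\exp\Bigl(\frac{d^2(e^\tau-1)}{p-1}\Bigr)\le e^{1/32}.
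\]
Total variation is at most $\frac12\sqrt{\chi^2}$, so each $Q_s$ is within $1/10$ of $\Pf_0^{\otimes n}$, and $Q_+$ is within $1/5$ of $Q_-$. A successful decoder outputs $x^s$ and so reveals $s$. Its failure probability, averaged over $s$ and $T$, is thus at least $(1-1/5)/2=2/5$. This proves (i).

For (ii), fix $T$ and pair $\G_{s,T}$ with the law that draws $x^s$ with probability $\kappa>0$ and otherwise draws from $\Pf_0$. As $x^s$ is a mode of $\Pf_0$, the signal condition holds. For small enough $\kappa$, the law lies between $\Pf_0/2$ and $2\Pf_0$, its mismatch is at most $40\eps/(dm^2)$ by continuity, and $n\kappa\le1/5$. The two laws of $\D$ are then within $1/5$ in total variation, and we conclude as before.
\end{proof}

\begin{remark}
If $p\ge\max\{d^3,m\}$, then part (i) is of order $m^2d^2\log(pm)/\eps^2$. By Theorem~\ref{thm:logit}, this is the minimax sample complexity of the logit model at constant confidence and any fixed width bound $W\ge6$. On the class in Theorem~\ref{thm:lower}, Theorem~\ref{thm:general} uses $O(m^2d^2(m^2+\log p)/\eps^2)$ samples. This is optimal when in addition $m^2=O(\log p)$, which includes the regime $m=O(1)$ of \citet{GH18}. Part (ii) shows that the condition $\nu=O(C\eps/d)$ cannot be relaxed on this class by more than a constant, for any method and any sample size.
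\end{remark}

\begin{remark}
Theorem~\ref{thm:logit}(i) is also optimal at fixed width, for $p\ge m$ and small $\eta$. Take $d=1$. The contrast $u^{1,j}(1,1)-u^{1,j}(2,1)-u^{1,j}(1,2)+u^{1,j}(2,2)$ is unchanged by centering. It vanishes for $j\notin T$, and has sign $s$ and magnitude at least $2\beta$ for $j\in T$. Entrywise accuracy $\eta=\beta/5$ therefore reveals $s$, and requires $\Omega(m^2\log p/\eta^2)$ samples.
\end{remark}

Our last result, proved in Appendix~\ref{app:support}, shows that curvature on the support alone is not enough.

\begin{proposition}\label{prop:support}
For each $\alpha\in(0,1/100]$ there are two $\frac12$-separated games with $d=3$, $m=21$ and $p=O(\log(1/\alpha))$, whose equilibria are unique and different, and two corresponding distributions with the following properties. Both satisfy the signal condition, and their total variation distance is at most $\alpha^3$. In the centered coding, $\nu=O(\alpha^2)$ and each $H^i$ restricted to $S_i$ has minimum eigenvalue $\Omega(\alpha)$.
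\end{proposition}

Take $n=\lceil\alpha^{-5/2}\rceil$ and let $\alpha\to0$. If $C_{\min}$ meant the eigenvalue on the support, Theorem~1 of \citet{GH18} would promise exact recovery for both games. Yet the two laws of $\D$ are within $n\alpha^3\to0$ in total variation.

\paragraph{Concluding Remarks.}
The number of samples needed to learn the equilibria of a sparse polymatrix game is quadratic in the degree and, for logit data, quadratic in the number of strategies. Some questions remain. We have not determined the best exponent of $W$ in Theorem~\ref{thm:logit}. In Theorem~\ref{thm:general}, we have shown the dependence on $C$ and $V$ to be sharp only when both are of order $m^{-2}$ and $m^2=O(\log p)$. Finally, Theorem~\ref{thm:lower}(ii) shows that noise with large mismatch can be handled only by using more of its structure than $\nu$, $C$ and $V$ record.

\begin{appendices}
\section{Detailed Proofs}\label{app:proofs}

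\begin{proof}[Proof of Lemma~\ref{lem:conc} (Gradient and Hessian bounds)]
Let $Y_1,\dots,Y_n$ be independent copies of a Euclidean random vector $Y$. Suppose that $\|Y-\E Y\|_2\le B$ and $\Var\langle g,Y\rangle\le v$ for every unit vector $g$, and let $Z=\|\sum_l(Y_l-\E Y)\|_2$. The inequality of \citet{B02} states that, with probability at least $1-e^{-t}$,
\[
Z\le\E Z+\sqrt{2t(nv+2B\,\E Z)}+Bt/3 .
\]
The right side is at most $2\E Z+\sqrt{2tnv}+4Bt/3$. If $\|Y\|_2\le2$ and $v=4V$, we may take $B=4$, and $\E Z\le(\E Z^2)^{1/2}\le2\sqrt n$. Then
\begin{equation}\label{eq:vec}
Z/n\le4/\sqrt n+\sqrt{8Vt/n}+16t/(3n)\le r .
\end{equation}

Fix $i$. Write $f_j(a)$ for block $j$ of $f^i(a,x)$, and $\E_a$ for expectation over $a\sim\sigma^i(\cdot\mid x)$. Block $j$ of the gradient at one sample is $\E_af_j(a)-f_j(x_i)$. Its norm is at most $2$, and its second moment in any unit direction is at most $4V$. Block $(j,k)$ of the Hessian at one sample is $\E_a[\bar f_j\bar f_k^T]$, where $\bar f_j=f_j(a)-\E_af_j(a)$. For a matrix $X$ with $\|X\|_2=1$, Cauchy--Schwarz gives
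\[
\bigl(\E_a[\bar f_j^TX\bar f_k]\bigr)^2\le\E_a\|\bar f_j\|_2^2\;\E_a\|X\bar f_k\|_2^2\le\E_a\|Xf_k(a)\|_2^2 .
\]
The right side is at most $1$, and its mean over $x$ is at most $V$. So \eqref{eq:vec} applies to both kinds of block. There are $p^2+p^3\le2p^3$ blocks over all players, so with probability at least $1-\delta$ each empirical block is within $r$ of its mean. Both claims follow from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth} (Growth of the loss)]
Let $R=\|\Delta\|_{1,2}$, so that $|\langle\Delta,f^i(a,x)\rangle|\le R$. For $\kappa\in[0,1]$, each softmax probability at $\theta^i+\kappa\Delta$ is at least $e^{-2R}\sigma^i(a\mid x)$. The second derivative of $\kappa\mapsto L^i(\theta^i+\kappa\Delta)$ is the sample average of the variance of $\langle\Delta,f^i(a,x)\rangle$ under these probabilities. Since $\Var X=\min_c\E(X-c)^2$, it is at least $e^{-2R}\Delta^T\widehat H^i\Delta$. Taylor's theorem finishes the proof.
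\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error} (Error of the regularized estimator)]
We first check that $\theta^i$ is feasible. Since $y\log^2y\le1$ on $(0,1]$,
\[
(\theta^i)^TH^i\theta^i=\E_x\Var_a\log\sigma^i(a\mid x)\le m .
\]
Applying \eqref{eq:curv} to $\theta^i$ gives $\|\theta^i\|_2^2\le(d+1)m/C\le m/\lambda$.

Let $F(\Delta)$ be the objective at $\theta^i+\Delta$ minus the objective at $\theta^i$, and let $R=\eps/4$. Then $F(0)=0$ and $F(\widetilde\theta^i-\theta^i)\le\lambda R/30$. If the lemma fails, convexity gives a point $\Delta$ on the segment from $0$ to $\widetilde\theta^i-\theta^i$ with $\|\Delta\|_{1,2}=R$ and $F(\Delta)\le\lambda R/30$. Write
\[
s_0=\|\Delta_0\|_2,\qquad s_1=\|\Delta_{\Nb_i}\|_{1,2},\qquad s_2=\|\Delta_{S_i^c}\|_{1,2},\qquad s=s_0+s_1=R-s_2,
\]
and $Q=\frac12e^{-1/2}\Delta^T\widehat H^i\Delta\ge0$. Lemma~\ref{lem:growth}, the gradient bound and the triangle inequality give $F(\Delta)\ge Q-\lambda R/6+\lambda(s_2-s_1)$. Hence
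\begin{equation}\label{eq:basic}
0\le Q\le\frac\lambda5(s_0+6s_1-4s_2)\le\frac\lambda5(10s-4R).
\end{equation}
Thus $\Delta$ lies in the cone in \eqref{eq:curv}, and $0<R\le5s/2$. Since $r\le C/(120(d+1))$, the Hessian bound yields
\[
Q\ge\frac{e^{-1/2}}2\Bigl(\frac{Cs^2}{d+1}-rR^2\Bigr)\ge\frac{e^{-1/2}}2\Bigl(1-\frac{25}{480}\Bigr)\frac{Cs^2}{d+1}>\frac{Cs^2}{4(d+1)}=\frac{5\lambda s^2}{4R}.
\]
Combined with \eqref{eq:basic}, this says that $(5s-4R)^2<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot} (Error of the pilot fit)]
We use the following standard Rademacher bound \citep[Theorem~26.5 and Lemmas~26.7--26.9]{SB14}. Suppose that a class of predictors lies in the convex hull of $N$ functions bounded by $B$, and that the loss is $1$-Lipschitz in the prediction and bounded by $B$. Then, with probability at least $1-\delta'$, the empirical risk on $n'$ independent samples is within $KB\sqrt{\log(2N/\delta')/n'}$ of the expected risk, uniformly over the class.

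Every vector in $[-1,1]^{m_j}$ is a convex combination of sign vectors. So $\mathcal F_i$ lies in the convex hull of the functions of one coordinate with values $\pm2W$. We may thus take $N=p2^m$ and $B=3W$.

Fix $i$ and $a\ne1$, and let $Q$ be $\Pf$ conditioned on $x_i\in\{1,a\}$. By \eqref{eq:cond} and the Chernoff bound, the regression has $n'\ge ne^{-2W}/(2m)$ samples, except with probability $\exp(-ne^{-2W}/(8m))$. For large $K_0$ this probability is at most $\delta'=\delta/(6pm)$. Given which samples are used, they are independent with law $Q$. Since $h^i_a\in\mathcal F_i$, except with a further probability $\delta'$ the $Q$-risk of $\widehat h^i_a$ exceeds that of $h^i_a$ by at most
\[
KW\sqrt{\frac{m+\log(pm/\delta)}{n'}}+\frac1n\le KWe^W\gamma .
\]

Under $Q$, the log-odds of $y=1$ given $x_{-i}$ equal $h^i_a(x_{-i})$. The conditional risk, as a function of the predicted value, therefore has zero derivative there. Its second derivative is at least $e^{-2W}/4$ on $[-2W,2W]$. So $\E_Q(\widehat h^i_a-h^i_a)^2$ is at most $8e^{2W}$ times the excess risk. Finally, \eqref{eq:cond} gives $Q(x_{-i})\ge e^{-4W}\Pf(x_{-i})$, whence $\E_\Pf(\widehat h^i_a-h^i_a)^2\le KWe^{7W}\gamma$. A union bound over $i$ and $a$ completes the proof.
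\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias} (Bias of the reweighted counts)]
Write a profile as $(a,b,z)$ with $x_i=a$ and $x_j=b$, and fix $z$. By the conditional law of player $i$, the matrix $\log\Pf(a,b,z)$ is $u^{i,j}(a,b)$ plus a function of $a$ plus a function of $b$. By that of player $j$, the same holds with $u^{j,i}(b,a)$. Centering rows and columns gives $u^{i,j}(a,b)=u^{j,i}(b,a)$.

Let $h^{i\setminus j}_a(z)$ be the uniform average of $h^i_a$ over $x_j$. The rows of $u^{i,j}$ sum to zero, so $u^{i,j}(a,b)+h^{i\setminus j}_a(z)$ differs from $u^i(a,b,z)$ by a term that does not depend on $a$. Define $\omega$ by
\begin{equation}\label{eq:factor}
\Pf(a,b,z)=\omega\cdot\exp\bigl(u^{i,j}(a,b)+h^{i\setminus j}_a(z)+h^{j\setminus i}_b(z)\bigr).
\end{equation}
The conditional law of player $i$ shows that $\omega$ does not depend on $a$. Symmetrically it does not depend on $b$, so $\omega=\omega(z)$. The exponent in \eqref{eq:factor} lies in $[-5W,5W]$, so $\Pf(z)/(m_im_j\omega(z))\in[e^{-5W},e^{5W}]$. With $\Omega=\sum_z\omega(z)$, the distribution $\bar\omega=\omega/\Omega$ therefore satisfies $\bar\omega(z)\le e^{10W}\Pf(z)$.

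Put $D_a=\widehat h^{i\setminus j}_a-h^{i\setminus j}_a$ and $D'_b=\widehat h^{j\setminus i}_b-h^{j\setminus i}_b$. Both are bounded by $4W$ in absolute value. By \eqref{eq:cond} we have $1/m_j\le e^{2W}\Pf(x_j=b\mid z)$, so Jensen's inequality gives
\[
\E_\Pf D_a^2\le\sum_z\Pf(z)\frac1{m_j}\sum_b\bigl(\widehat h^i_a(b,z)-h^i_a(b,z)\bigr)^2\le e^{2W}\zeta .
\]
Let $A_a=e^{-D_a}$ and $B_b=e^{-D'_b}$. As $|A_a-1|\le e^{4W}|D_a|$, we obtain $\Var_{\bar\omega}A_a\le e^{20W}\zeta$, and likewise for $B_b$. By \eqref{eq:factor},
\[
\E_{\D_2}M^{i,j}(a,b)=\Omega\,e^{u^{i,j}(a,b)}\,\E_{\bar\omega}[A_aB_b].
\]
Both $\E_{\bar\omega}[A_aB_b]$ and $\E_{\bar\omega}A_a\,\E_{\bar\omega}B_b$ are at least $e^{-8W}$. Hence
\[
\bigl|\log\E_{\bar\omega}[A_aB_b]-\log\E_{\bar\omega}A_a-\log\E_{\bar\omega}B_b\bigr|\le e^{8W}|\Cov_{\bar\omega}(A_a,B_b)|\le e^{28W}\zeta .
\]
Take $c_a=\log\Omega+\log\E_{\bar\omega}A_a$ and $c'_b=\log\E_{\bar\omega}B_b$.
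\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ensemble} (Properties of the ensemble)]
\emph{Equilibria and width.} The function $\log(1+y)$ is $\frac43$-Lipschitz on $[-\frac14,\frac14]$, and $\psi(1)-\psi(b)=1$ for $b\ne1$. So for each player $j\ge2$, strategy $1$ beats every other strategy by at least $\log2-\frac13>\eps$, whatever the others do. Suppose that all these players choose $1$. Since $\psi(1)\ge\frac13$, player $1$ prefers $x^s_1$ to $x^{-s}_1$ by
\[
d\log\frac{1+\beta\psi(1)}{1-\beta\psi(1)}\ge2d\beta\psi(1)\ge\frac{4\eps}3,
\]
and to any other strategy by at least $\log2$. Thus the regret is below $-\eps$ at $x^s$ and above $\eps$ elsewhere. Each payoff ranges over an interval of length at most $\log2+\frac83d\beta<2$. So the width is at most $6$, and $e^{-2}/m\le\sigma^i(a\mid x)\le e^2/m$.

\emph{The bound on $V$.} The marginals $\mu_j$ of $\Pf_0$ have all entries in $[1/(2m),2/m]$. Under $\Pf$, any value of $(x_i,x_j)$, or of $(a,x_j)$ with $a\sim\sigma^i(\cdot\mid x)$, therefore has probability at most $4e^2/m^2$. Any value of $x_i$ or of $a$ has probability at most $e^2/m$. Given the factor $m^{-1/2}$ in block $0$, we get $V\le4e^2/m^2\le30/m^2$.

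\emph{Curvature.} The function $\langle\Delta,f^i(a,x)\rangle=m^{-1/2}\Delta_0(a)+\sum_{j\ne0}\Delta_j(a,x_j)$ sums to zero over $a$. Its variance under $\sigma^i(\cdot\mid x)$ is thus at least $e^{-2}/m$ times its sum of squares. Let $g=m^{-1/2}\Delta_0+\sum_{j\ne0}\Delta_j\mu_j$ be its mean over $x\sim\Pf_0$. Using $\Pf\ge\Pf_0/2$, independence under $\Pf_0$, and the zero row sums of each $\Delta_j$,
\[
\Delta^TH^i\Delta\ge\frac{e^{-2}}{2m}\Bigl(\|g\|_2^2+\frac1{2m}\sum_{j\ne0}\|\Delta_j\|_2^2\Bigr)\ge\frac{J}{4e^2m^2},
\qquad J=m\|g\|_2^2+\sum_{j\ne0}\|\Delta_j\|_2^2 .
\]
Define $s_0,s_1,s_2$ as in the proof of Lemma~\ref{lem:error}. Since $\|\mu_j\|_2\le2/\sqrt m$, on the cone in \eqref{eq:curv} we have
\[
s_0\le\sqrt m\|g\|_2+2(s_1+s_2)\le\sqrt m\|g\|_2+5s_1+s_0/2 .
\]
So $s_0+s_1\le11(\sqrt m\|g\|_2+s_1)\le11\sqrt{(d+1)J}$. As $484e^2<3600$, the curvature is at least $(60m)^{-2}$.

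\emph{Mismatch of $\Pf_0$.} Block $j\ne0$ of the expected gradient of player $i$ is an orthogonal projection of the matrix with entries $\E_{\Pf_0}[(\sigma^i(a\mid x)-\mu_i(a))\Ind{x_j=b}]$. Block $0$ is a contraction of the corresponding vector without the indicator. It suffices to bound these arrays. They vanish for $i\notin T\cup\{1\}$. For $i\in T$, only block $1$ is nonzero. It equals $s\beta(\mu\psi)\otimes(\pi\phi)$, which has norm at most $16\beta/m^2$.

For $i=1$, we have $\sigma^1(a\mid x)=\pi(a)\Lambda_{s,T}(a,x_{-1})/Z$, where
\[
Z=1+\frac4{m+2}\sum_{\substack{\emptyset\ne U\subseteq T\\|U|\text{ even}}}\beta^{|U|}\prod_{j\in U}\psi(x_j).
\]
Replacing $Z$ by $1$ changes each array by at most $\E|Z-1|$ in the entrywise $\ell_1$ norm. After the replacement each array is $0$ or $s\beta(\pi\phi)\otimes(\mu\psi)$. The products in $Z$ are orthogonal under $\Pf_0$, so
\[
\E(Z-1)^2\le\frac{16}{m^2}\sum_{k\ge2}\frac{(d\beta^2w)^k}{k!}\le\frac{16}{m^2}(d\beta^2w)^2 .
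\]
Hence $\E|Z-1|\le8d\beta^2/m^2\le2\beta/m^2$, and $\nu\le18\beta/m^2=36\eps/(dm^2)$.
\end{proof}

\section{Curvature on the Support Does Not Suffice}\label{app:support}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
We build two signals about player $1$ that disagree only when its strategy is already almost certain.

\emph{The distribution.} Let $Y$ be a bit with mean $100/101$. Given $Y$, let $U_1,U_2$ be independent bits with mean $9/10$ if $Y=1$ and mean $\alpha$ if $Y=0$. The event $\mathcal E=\{U_1=U_2=1\}$ has probability $q>2/3$. Given $(Y,U_1,U_2)$, draw bits $\xi_1,\xi_2$, each of mean $1/3$. Off $\mathcal E$ they are equal. On $\mathcal E$ they are both $1$ with probability $(1/9-(1-q)/3)/q\in[0,1/6]$. Then $\E[\xi_1\xi_2]=1/9$. Put $B_k=Y\oplus\xi_k$.

Player $1$ plays $Y$. Players $2,3,4,5$ have strategies $\{0,\dots,20\}$ and report the bits $U_1,U_2,B_1,B_2$ respectively. Such a player plays $0$ if its bit equals $0,0,0,1$ respectively, and otherwise plays an independent uniform element of $[20]$. Every further player is binary and independently plays $0$ with probability $2/3$. Choose $p=O(\log(1/\alpha))$ with $(2/3)^{p-5}<\alpha^3$, and call the resulting law $\Pf$.

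\emph{The games.} In $\G_k$, for $k=1,2$, each player $i\ge2$ receives $\log\Pf(x_i\mid Y=x_1)$. For playing $a$, player $1$ receives
\[
\log\Pf(Y=a)+\log\Pf(U_1\mid Y=a)+\log\Pf(U_2\mid Y=a)+\log\Pf(B_k\mid Y=a),
\]
where the bits are read off the strategies. By Bayes' rule, $\sigma^1$ is the law of $Y$ given $(U_1,U_2,B_k)$. For each $i\ge2$, strategy $0$ is dominant by a margin of at least $\log2$. When all these players choose $0$, the advantage of strategy $1$ over strategy $0$ for player $1$ is $(-1)^k\log2-2\log(1-\alpha)$. So both games are $\frac12$-separated, and their unique equilibria differ.

\emph{Mismatch.} Up to the coding, each pairwise block of the expected gradient of a player $i\ge2$ is $-\E\Cov(e_{x_i},e_{x_j}\mid Y)$, and block $0$ is zero. The pairwise blocks vanish by conditional independence unless $\{i,j\}=\{4,5\}$. In that case the block is a fixed matrix times $\E\Cov(B_1,B_2\mid Y)=\E[\xi_1\xi_2]-1/9=0$. For player $1$, the residual $\rho=Y-\E[Y\mid U_1,U_2,B_k]$ is orthogonal to all functions of $(U_1,U_2,B_k)$. The only block that can be nonzero is a fixed matrix times $\E[\rho B_{3-k}]$, and
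\[
|\E[\rho B_{3-k}]|=|\E[\rho(B_{3-k}-B_k)]|\le\E\bigl[|\rho|\,\Ind{\mathcal E}\bigr]\le2\Pf(Y=0,\mathcal E)\le2\alpha^2 .
\]

\emph{Hessians on the support.} The weight $\Pf(x_{\Nb_i})\sigma^i(a\mid x)$ is $\Omega(\alpha)$ for all $a$ and $x$ if $i\ge2$. If $i=1$, it is $\Omega(\alpha)$ for all $a$ and all $x$ with $x_2=0$ or $x_3=0$. For $\Delta$ supported on $S_i$, it follows that $\Delta^TH^i\Delta$ is at least $\Omega(\alpha)$ times the sum of $\langle\Delta,f^i(a,x)\rangle^2$ over these values of $(a,x_{\Nb_i})$. This quadratic form does not depend on $\alpha$. It is positive definite, because the centered coding has no redundancy, and an additive function that vanishes whenever $x_2=0$ or $x_3=0$ vanishes everywhere.

Finally, pair $\G_k$ with the law that draws its equilibrium with probability $\alpha^3$ and otherwise draws from $\Pf$. Every atom of $\Pf$ is smaller than $\alpha^3$, so the signal condition holds. The bounds on the mismatch and the Hessians keep their order, and the two laws are within $\alpha^3$ in total variation.
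\end{proof}
\end{appendices}

\end{document}
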